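# Optimal Algorithms for Hiding the Last Samples in Statistical Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential statistical model checker publishes a verdict and the number of samples it used, and this pair can disclose its last sample. Standard differential privacy prevents the disclosure, but it multiplies the number of samples by a factor of order $1/\varepsilon$. This paper determines the cost of privacy when the intruder knows only some of the other samples and the satisfaction probability lies outside the indifference region. We show that the cost is additive. The least possible overhead over Wald's test is asymptotic to $\sqrt{v\Delta^3/(3\varepsilon\ln(1/\varepsilon))}$ samples, where $v$ is the variance of a sample and $\Delta$ is the expected sensitivity of the termination time. This holds as $\varepsilon\to0$, uniformly over all sufficiently small significance levels. The overhead is unchanged if the intruder knows $\varepsilon^{-a}$ samples with $a<1/2$, and it has order $\varepsilon^{-a}$ if $1/2<a<1$. The proofs rest on a conservation law: termination biases the preceding samples by a total amount that can be spread out but cannot be removed.

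**Index Terms:** statistical model checking, sequential analysis, termination time, privacy, renewal theory

## I. Introduction

Statistical model checking decides from sampled executions whether a system meets a specification with a required probability. Its basic tool is Wald's sequential probability ratio test [1], [2], which stops as soon as the evidence suffices. When the executions belong to people, this efficiency creates a privacy problem. Suppose that a manufacturer tests its customers' cars one at a time and announces after 600 cars that the fleet meets an emission requirement. Anyone can conclude that the 600th car passed.

One remedy is differential privacy [3], which has been combined with sequential testing in [4]–[6]. It guards against an intruder who knows every sample but one, and it is expensive. Michel, Basu, and Kaufmann [5] and Jacobsen et al. [6] show that, for small $\varepsilon$, an $\varepsilon$-differentially private test with significance level $\alpha$ needs on the order of $\varepsilon^{-1}\ln(1/\alpha)$ samples.

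Wang, Sibai, Yen, Mitra, and Dullerud [7] suggested exploiting the fact that a model checker's samples are independent and identically distributed (i.i.d.). They computed the *expected sensitivity* $\Delta$ of the termination time, and they enlarged Wald's thresholds at random, at an additive cost of about $\Delta/\varepsilon$ samples. Their guarantee, expected differential privacy, applies to the output after it has been averaged over the other samples. An intruder, however, sees a single run, and a single run of their algorithm still reveals its last sample.

This paper asks whether an additive cost can protect the run that is actually published, and how small that cost can be. We keep the two premises of [7]: the samples are i.i.d., and the satisfaction probability avoids a known indifference region. We require that changing one sample alter the probability of every output by a factor of at most $e^\varepsilon$, where the samples unknown to the intruder remain random. Requirements of this type come from noiseless privacy [8], Pufferfish privacy [9], and differential privacy with partial knowledge [10]. We know of no earlier determination of their cost for a sequential test.

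The answer is smaller than the usual noise scale of sensitivity divided by $\varepsilon$. An independent delay added to Wald's test must average at least about $\Delta/(2\varepsilon)$ samples. With a data-dependent delay, the optimal overhead is

$$
(1+o(1))\,m_*(\varepsilon),\qquad m_*(\varepsilon):=\sqrt{\frac{v\Delta^3}{3\,\varepsilon\ln(1/\varepsilon)}}, \tag{1}
$$

where $v$ is the variance of a sample. We construct an algorithm that attains (1) and prove that no algorithm improves even the constant. We also show that the overhead starts to grow when the intruder knows about $\varepsilon^{-1/2}$ samples. These results hold as $\varepsilon\to0$ with $\ln(1/\alpha)\ge\varepsilon^{-5}$, and are collected in Theorem 4.

Section II reviews the testing problem, and Section III states the privacy requirement. Section IV analyzes the samples that precede termination. Section V presents the algorithm, Section VI proves its optimality, and Section VII concludes.

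*Notations.* We write $z^+=\max\{z,0\}$ and $\mathbb E[F;A]=\mathbb E[F\mathbf 1_A]$. Under $\mathbb P_q$ the samples are i.i.d. Bernoulli with mean $q$. An *assignment* $x$ fixes the values of finitely many samples, and $|x|$ is their number. Conditioning on $x$ gives $\mathbb P_q^x$ and $\mathbb E_q^x$. Two assignments are *adjacent* if they fix the same samples and disagree on exactly one.

## II. Preliminaries on Statistical Model Checking

Let $X_n\in\{0,1\}$ indicate whether the $n$th execution satisfies the specification, and let $q$ be the unknown satisfaction probability. Fix a threshold $p$ and an indifference parameter $\delta>0$ with $p_\pm:=p\pm\delta\in(0,1)$.

**Assumption 1.** The satisfaction probability lies in $Q:=(0,p_-]\cup[p_+,1)$.

A *checker* is a possibly randomized stopping time $\tau$, almost surely finite for every $q\in(0,1)$, together with a verdict $o\in\{+,-\}$ issued at that time. It has *significance level* $\alpha$ if $\mathbb P_q(o=-)\le\alpha$ for $q\ge p_+$ and $\mathbb P_q(o=+)\le\alpha$ for $q\le p_-$. Put $B:=\ln(1/\alpha)$.

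We state sample sizes for $q\ge p_+$ and abbreviate $\mathbb P=\mathbb P_{p_+}$ and $\mathbb E=\mathbb E_{p_+}$. Replacing $X_n$ by $1-X_n$ and $p$ by $1-p$ gives the mirror statements for $q\le p_-$.

### Sequential probability ratio test

The log-likelihood ratio $\Lambda_n$ of $p_+$ against $p_-$ rises by $s_+=\ln(p_+/p_-)$ when $X_n=1$. Otherwise it falls by $s_-=\ln((1-p_-)/(1-p_+))$. Define

$$
D:=p_+s_+-(1-p_+)s_-,\qquad \Delta:=\frac{s_++s_-}{D}>1,\qquad v:=p_+(1-p_+).
$$

Here $\Delta$ is the expected sensitivity of [7], evaluated at $p_+$. Wald's test stops when $|\Lambda_n|\ge B$. Its largest expected sample size over $q\ge p_+$ is $B/D+O(1)$, which is optimal up to the $O(1)$ term [1], [2].

We work with the rescaled walk $Y_n:=\Lambda_n/D$. With $\xi_n:=X_n-p_+$, its increments are $1+\Delta\xi_n$. They have mean $1$ under $\mathbb P$ and absolute value less than $\Delta$.

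We use Wald's identity, optional stopping, and Hoeffding's inequality [11]. The last states that a sum of $n$ terms, each confined to an interval of length one, deviates from its mean by $z$ or more with probability at most $2e^{-2z^2/n}$. It holds for independent terms and for terms sampled without replacement. We also use the expansion

$$
\psi(z):=\ln\mathbb Ee^{z\xi_1}=vz^2/2+O(|z|^3),\qquad |\psi'|\le1. \tag{2}
$$

## III. Privacy of a Single Run

**Definition 1.** A checker is *$\varepsilon$-private of order $g$* if

$$
\mathbb P_q^x(\tau=t,\ o=\omega)\le e^\varepsilon\,\mathbb P_q^{x'}(\tau=t,\ o=\omega) \tag{3}
$$

for all $q\in Q$, all outputs $(t,\omega)$, and all adjacent $x,x'$ with $|x|\le g$.

The intruder may thus know $q$ and any $g-1$ samples besides the target. Since (3) holds for each output, their positions may depend on $t$. Letting $g=\infty$ recovers standard differential privacy. Definition 1 is an instance of the frameworks in [8]–[10].

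**Example 1.** Wald's test returns $+$ only directly after an upward step. The same is true of the algorithm with random thresholds in [7]. Hence $\mathbb P_q(\tau=t,o=+\mid X_t=0)=0$ for every $t$, and neither algorithm satisfies (3) for any finite $\varepsilon$, even with $g=1$.

An additive overhead is possible only because (3) is restricted to $Q$. The next proposition gives a bound like that of [5], under a weaker hypothesis than differential privacy.

**Proposition 1.** *Suppose a checker has significance level $\alpha<1/2$ and satisfies (3) with $g=1$ for all $q\in[p_-,p_+]$. Then*

$$
\mathbb E\tau\ge\frac{1-2\alpha}{2\delta(e^\varepsilon-1)}\ln\frac{1-\alpha}{\alpha}.
$$

*Proof.* Let $f(q)$ be the probability of the output $(t,\omega)$. Differentiating the product measure gives

$$
f'(q)=\sum_{n\le t}\big[\mathbb P_q(t,\omega\mid X_n=1)-\mathbb P_q(t,\omega\mid X_n=0)\big]\le t(e^\varepsilon-1)f(q).
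$$

Thus $f(p_+)\le e^{2\delta t(e^\varepsilon-1)}f(p_-)$. The relative entropy of the output law at $p_+$ with respect to that at $p_-$ is therefore at most $2\delta(e^\varepsilon-1)\mathbb E\tau$. By data processing it is at least the relative entropy between the verdict laws, which is at least $(1-2\alpha)\ln\frac{1-\alpha}{\alpha}$. ∎

From now on, fix $a\in[0,1)\setminus\{1/2\}$ and a slack parameter $\eta\in(0,1)$, and let $g=\lfloor\varepsilon^{-a}\rfloor$. All asymptotic notation refers to $\varepsilon\to0$. It is uniform over $B\ge\varepsilon^{-5}$ and over the values of $q$, the times, and the assignments under consideration. The positive constants $c,C$ may change between occurrences and depend only on $p,\delta,a,\eta$.

## IV. Analysis of the Samples Before Termination

### A. Conservation of bias

Let $K$ be an integer of order $1/\varepsilon$, so that $g=o(K)$, and let $\theta$ be a level of order $B$. For the analysis, extend the i.i.d. samples and the walk $Y_n$ to all $n\in\mathbb Z$, with $Y_0=0$.

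**Definition 2.** A *correction* is a sequence $\Psi_n=\Psi(X_{n-K+1},\dots,X_n)$ with values in $[0,K/8]$. Its corrected walk, passage time, and record increment are

$$
\tilde Y_n:=Y_n-\Psi_n,\qquad T:=\min\{n\ge1:\tilde Y_n\ge\theta+U\},\qquad J_n:=\Big(\tilde Y_n-\sup_{i<n}\tilde Y_i\Big)^+,
$$

where $U$ is uniform on $[0,\Delta)$ and independent of the samples.

Since $\theta>\Delta K$, the samples with $n\le0$ do not affect $T$. We will see that $J_0$ is the approximate density of the recent samples at time $T$, relative to their i.i.d. law. Thus $\mathbb E[J_0\xi_{-k}]$ is the bias of the sample drawn $k$ steps before termination. The next lemma shows that no correction changes the total bias.

**Lemma 1.** *For every fixed correction, $\mathbb EJ_0=1$ and*

$$
\sum_{k=0}^j\mathbb E[J_0\xi_{-k}]=v\Delta+e_j,\qquad\text{where } e_j\to0\text{ as }j\to\infty.
$$

*More generally, $\mathbb E_qJ_0=1+\Delta(q-p_+)$ whenever this number is positive.*

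*Proof.* The sequence $V_n=\sup_{i\le n}\tilde Y_i-Y_n$ is stationary. When the drift is positive, it is square integrable by Hoeffding's inequality. Since $J_n$ is the increment of the running maximum,

$$
J_0=1+\Delta\xi_0+V_0-V_{-1}.
$$

This gives the means. Put $e_k=\mathbb E[V_0\xi_{-k}]$, so that $e_{-1}=0$. Then $\mathbb E[J_0\xi_{-k}]=v\Delta\mathbf 1_{k=0}+e_k-e_{k-1}$, and the sum telescopes. Bessel's inequality gives $e_j\to0$. ∎

### B. Distribution of the passage time

Set

$$
\ell:=\ln\theta,\qquad w:=\ell^3\sqrt\theta,\qquad d:=\ell^2/\sqrt\theta,\qquad n_0:=\lfloor\theta-\ell\sqrt\theta\rfloor .
$$

The condition $B\ge\varepsilon^{-5}$ ensures that $Kw/\theta=o(\varepsilon)$.

**Lemma 2.** *Let $|x|\le2K$. Suppose either that $p_+\le q\le p_++d$ and $|t-\theta|>w$, or that $q>p_++d$ and $t>n_0$. Then*

$$
\mathbb P_q^x(T=t)\le\exp\big(-c\ell^4\max\{1,t/\theta\}\big).
$$

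*Proof.* The assignment shifts the mean of $Y_n$ by $O(K)$. In the first case with $t<\theta-w$, the event $T=t$ requires $Y_t\ge\theta$, whereas $\mathbb E_q^xY_t\le\theta-w/2$. In all remaining cases it requires $Y_{t-1}<\theta+K$, whereas $\mathbb E_q^xY_{t-1}\ge\theta+K+ctd$. Hoeffding's inequality gives the bound in each case. ∎

The next lemma is a renewal theorem for a walk with a stationary perturbation, in the spirit of Kim and Woodroofe [12]. We prove it directly because we need relative errors that are uniform under conditioning.

**Lemma 3.** *Let $p_+\le q\le p_++d$ and $|t-\theta|\le w$. There is a number $\phi_q(t)>0$ such that, for every $|x|\le g$ and every function $F\ge0$ of $X_{t-2K+1},\dots,X_t$,*

$$
\mathbb E_q^x[F;T=t]=\phi_q(t)\Big((1+o(\varepsilon))\,\mathbb E^x[FJ_t]+O(e^{-cK}\|F\|_\infty)\Big). \tag{4}
$$

*If $F_n=F(X_{n-2K+1},\dots,X_n)\ge0$, then*

$$
\mathbb E_qF_T=(1+o(\varepsilon))\,\mathbb E[F_0J_0]+O\big(e^{-cK}\|F\|_\infty+e^{-c\ell^4}\mathbb E_qF_0\big). \tag{5}
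$$

*Proof.* The binomial probabilities $\beta_q(n,k)=\binom nk q^k(1-q)^{n-k}$ satisfy

$$
\frac{\beta_q(n,k+1)}{\beta_q(n,k)}=\frac{(n-k)q}{(k+1)(1-q)},\qquad
\frac{\beta_q(n+1,k)}{\beta_q(n,k)}=\frac{(n+1)(1-q)}{n+1-k}. \tag{6}
$$

Put $k_t=\lfloor tp_++(\theta-t)/\Delta\rfloor$ and $\phi_q(t)=\beta_q(t,k_t)/\Delta$. Since $k_t=tq+O(w)$, both ratios in (6) are $1+O(w/\theta)$ within distance $O(K)$ of $(t,k_t)$. Therefore

$$
\beta_q\big(t+O(K),\,k_t+O(K)\big)=(1+o(\varepsilon))\,\Delta\phi_q(t). \tag{7}
$$

Define

$$
J_t^K=\Big(\min_{1\le j\le K}(\tilde Y_t-\tilde Y_{t-j})\Big)^+\le\Delta+K/8,\qquad A=\{0\le\tilde Y_t-\theta-U<J_t^K\}.
$$

Then $\{T=t\}\subseteq A$. Condition on $x$ and on the last $2K$ samples up to time $t$, which determine $F$ and $J_t^K$. The event $A$ says that $Y_{t-2K}-U$ lies in an interval of length $J_t^K$ within distance $O(K)$ of $\theta$. The lattice of $Y_{t-2K}$ has spacing $\Delta$, so by (7) the density of $Y_{t-2K}-U$ on this interval is $(1+o(\varepsilon))\phi_q(t)$. Replacing $q$ by $p_+$ on $2K$ samples changes probabilities by a factor $1+O(Kd)=1+o(\varepsilon)$. Hence

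$$
\mathbb E_q^x[F;A]=(1+o(\varepsilon))\,\phi_q(t)\,\mathbb E^x[FJ_t^K].
$$

It remains to replace $J_t^K$ by $J_t$ and $A$ by $\{T=t\}$. Consider the event

$$
\mathcal E_t:=\{Y_t-Y_{t-j}\le j/2\text{ for some }j>K\}.
$$

If $J_t\ne J_t^K$, then $Y_t-Y_{t-j}\le\Delta+K/4$ for some $j>K$, so $\mathcal E_t$ occurs. As $g=o(K)$, Hoeffding's inequality gives $\mathbb P^x(\mathcal E_t)=O(e^{-cK})$.

On $A\setminus\{T=t\}$, the same reasoning shows that $\mathcal E_t$ occurs with some $j<t$. On $A$, the number of ones among the unassigned samples in $[1,t]$ takes one of $O(K)$ values, each of probability $O(\phi_q(t))$ by (7). Given any such value, these samples are in uniformly random order and have average $p_++o(1)$. Hoeffding's inequality without replacement, summed over $j>K$, gives

$$
\mathbb P_q^x(A\setminus\{T=t\})=O(\phi_q(t)e^{-cK}).
$$

This proves (4).

Taking $F=1$ and using Lemmas 1 and 2 gives $\sum_{|t-\theta|\le w}\phi_q(t)=1+o(\varepsilon)$. To obtain (5), sum (4) over these $t$. For all other $t$, condition on the arguments of $F_t$ and apply Lemma 2. ∎

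### C. Cost of an independent delay

For $\Psi=0$, apply (5) to $F_n=X_{n-k}$ and use Lemma 1. Uniformly in $0\le j<K$,

$$
\sum_{k=0}^j\mathbb E\xi_{T-k}=v\Delta+e_j+o(1), \tag{8}
$$

where the sequence $e_j\to0$ does not depend on $\varepsilon$.

Privacy, in contrast, limits each individual bias. The quantity $\mathbb E[\xi_n;\tau=t]$ equals $v$ times the difference between the probabilities of $\tau=t$ given $X_n=1$ and given $X_n=0$. Taking $n=t-k$ and summing over $t$, we find that every $\varepsilon$-private checker satisfies

$$
|\mathbb E\xi_{\tau-k}|\le v(e^\varepsilon-1)\qquad(k\ge0). \tag{9}
$$

The total bias $v\Delta$ must therefore be spread over at least about $\Delta/\varepsilon$ samples.

**Proposition 2.** *Let $\Psi=0$ and $\tau=T+L$, where the integer $L\ge0$ is independent of the samples and of $U$. If (9) holds, then $\mathbb EL\ge(1-o(1))\Delta/(2\varepsilon)$.*

*Proof.* Take $K=\lceil\Delta/\varepsilon\rceil$. The samples after $T$ are unbiased, so (8) gives

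$$
\sum_{k\le j}\mathbb E\xi_{\tau-k}=\mathbb E[v\Delta+e_{j-L};\,L\le j]+o(1).
$$

Summing over $j<K$ and using (9) yields $v\Delta\,\mathbb E(K-L)^+\le(1+o(1))v\Delta K/2$. Hence $\mathbb EL\ge(1-o(1))K/2$. ∎

## V. Private Statistical Model Checking

### A. Design of the correction

For an integer $M\ge1$, let $h_M(k)=1-(k+1)/M$ and $u_M(k)=1/M$ for $0\le k<M$, and let both vanish for other $k$. Define

$$
H_n^M:=\sum_kh_M(k)\xi_{n-k},\qquad A_n^M:=\sum_ku_M(k)\xi_{n-k}.
$$

Then $\sum_k h_M(k)^2\le M/3$ and

$$
H_n^M-H_{n-1}^M=\xi_n-A_n^M. \tag{10}
$$

Subtracting $\Delta H_n^K$ from $Y_n$ thus spreads each increment over $K$ samples. However, a correction must be nonnegative, so that it never overstates the evidence, and $H_n^K$ fluctuates on the scale $\sqrt K$. To get below this scale, we replace the linear function by a capped exponential with the same average slope. It is small on most runs and causes a long wait on a few.

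In this section, set

$$
K=\Big\lceil\frac{(1+\eta)\Delta}{\varepsilon}\Big\rceil,\quad \lambda=\ln K,\quad M=\Big\lceil\frac K{\lambda^4}\Big\rceil,\quad m=(1+\eta)\Delta\sqrt{\frac{vK}{3\lambda}},\quad \gamma=\frac\Delta m,
$$

$$
Z_n=H_n^K-H_n^M,\qquad \Phi_0(z)=\frac{me^{\gamma z}}{\mathbb Ee^{\gamma Z_0}},\qquad \Phi=\frac{M\Phi_0}{M+\Phi_0}.
$$

Our correction is

$$
\Psi_n=\begin{cases}\Delta\,(H_n^M+\lambda\sqrt M)^++\Phi(Z_n),& a<1/2,\\[2pt] \Delta\min\{(H_n^K+2g)^+,\,4g\},& a>1/2.\end{cases} \tag{11}
$$

In both cases $0\le\Psi_n=o(K)$, as Definition 2 requires.

**Lemma 4.** *For the correction (11) and all adjacent $x,x'$ with $|x|\le g$,*

$$
\mathbb E^xJ_0=1+o(1),\qquad |\mathbb E^xJ_0-\mathbb E^{x'}J_0|\le(1+o(1))\,\Delta/K. \tag{12}
$$

*Moreover, $\mathbb E[\Psi_{-1}J_0]$ is at most $(1+o(1))m$ if $a<1/2$, and is $O(g)$ if $a>1/2$.*

*Proof.* **Step 1: reduction to one increment.** Let $\mathcal G$ be the event that $\mathcal E_0$ fails and that, for all $-K\le n\le0$,

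- $|H_n^M|\le\lambda\sqrt M$ and $|A_n^M|,|A_n^K|\le\lambda/\sqrt M$, in the case $a<1/2$;
- $|H_n^K|\le2g$ and $|A_n^K|\le2g/K$, in the case $a>1/2$.

An assignment moves each weighted sum of samples by at most $g$ times its largest weight. We have $g\le\sqrt M$ in the first case and $g^2/K\ge\lambda^2$ in the second. Hoeffding's inequality therefore gives $\mathbb P^x(\mathcal G^c)\le e^{-c\lambda^2}$.

By (10), on $\mathcal G$ the increments $\tilde Y_n-\tilde Y_{n-1}$ for $-K<n\le0$ equal

$$
\nu_n:=\begin{cases}1+\Delta A_n^M+\Phi(Z_{n-1})-\Phi(Z_n),&a<1/2,\\ 1+\Delta A_n^K,&a>1/2.\end{cases}
$$

Since $Z_{n-1}-Z_n=A_n^K-A_n^M$ and $0\le\Phi'\le\gamma M$, the difference of the two $\Phi$ terms is $O(\gamma\lambda\sqrt M)=O(\lambda^{-1/2})$ on $\mathcal G$. All these increments are thus $1+o(1)$, and in particular positive. For $j>K$ we have $\tilde Y_0-\tilde Y_{-j}\ge j/2-K/8>\nu_0$. Consequently,

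$$
J_0=\nu_0=1+o(1)\quad\text{on }\mathcal G.
$$

The variables $J_0$, $|\nu_0|$, and $\Psi_{-1}$ are always $O(K)$. This proves the first part of (12), and also $\mathbb E[\Psi_{-1}J_0]\le(1+o(1))\mathbb E\Psi_0+o(1)$. For $a>1/2$ we have $\Psi_0\le4\Delta g$. For $a<1/2$ we have $\mathbb E\Psi_0\le O(\lambda\sqrt M)+m=(1+o(1))m$. The last assertion of the lemma follows.

Suppose that $x$ sets $X_{-k}=1$ and $x'$ sets $X_{-k}=0$, and write $\partial F=\mathbb E^xF-\mathbb E^{x'}F$. It now suffices to prove

$$
\partial\nu_0=\Delta u_K(k)+o(1/K). \tag{13}
$$

This is immediate for $a>1/2$, so assume $a<1/2$.

**Step 2: the exponential.** Put $f_j=h_K(j)-h_M(j)$. Then $0\le f_j\le h_K(j)$ and $f_{j-1}-f_j=u_K(j)-u_M(j)$. By independence,

$$
\mathbb E^x\Phi_0(Z_0)=me^{\Sigma},\qquad \Sigma=\sum_{j:\,X_{-j}\text{ is assigned}}\big(\gamma f_j\xi_{-j}-\psi(\gamma f_j)\big).
$$

Likewise $\mathbb E^x\Phi_0(Z_{-1})=me^{\Sigma'}$, where $\Sigma'$ has $f_{j-1}$ in place of $f_j$. Write

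$$
me^{\Sigma'}-me^{\Sigma}=m(\Sigma'-\Sigma)\cdot\int_0^1e^{\Sigma+s(\Sigma'-\Sigma)}\,ds .
$$

The first factor is $O(g/M)$. Because $m\gamma=\Delta$, it changes by exactly $\Delta(u_K(k)-u_M(k))$ from $x'$ to $x$. The second factor is $1+O(g\gamma)$ and changes by $O(\gamma)$. The resulting error is $O(g\gamma/M)=K^{a-3/2+o(1)}$, so

$$
\partial\big[\Phi_0(Z_{-1})-\Phi_0(Z_0)\big]=\Delta(u_K(k)-u_M(k))+o(1/K). \tag{14}
$$

**Step 3: the cap.** Let $\Xi=\Phi_0-\Phi=\Phi_0^2/(M+\Phi_0)$. Direct calculation gives

$$
|\Xi'|\le2\gamma\,\Xi,\qquad |\Xi''|\le4\gamma^2\,\Xi,\qquad \Xi\le\Phi_0^{1+\eta}/M^\eta .
$$

For $1\le r\le2$, expansion (2), together with $K\gamma^3\to0$ and $g\gamma\to0$, gives

$$
\mathbb E^x\Phi_0(Z_0)^r\le m^re^{r(r-1)\gamma^2vK/6+o(1)}=(1+o(1))\,m^rK^{r(r-1)/(2(1+\eta)^2)}.
$$

Take $r=1+\eta$ and use $m/M=K^{-1/2+o(1)}$, and then take $r=2$. We obtain

$$
\mathbb E^x\Xi(Z_0)\le mK^{-\eta^2/(2+2\eta)+o(1)},\qquad \mathbb E^x\Xi(Z_0)^2=O(K^2). \tag{15}
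$$

Now write

$$
\Xi(Z_{-1})-\Xi(Z_0)=(Z_{-1}-Z_0)\cdot\int_0^1\Xi'\big(Z_0+s(Z_{-1}-Z_0)\big)\,ds .
$$

Flipping one sample changes the first factor by at most $1/M$. Before and after the flip, all arguments are within $O(1)$ of $Z_0$. Hence the second factor is $O(\gamma\,\Xi(Z_0))$ and changes by $O(\gamma^2\Xi(Z_0))$. It follows that

$$
\big|\partial[\Xi(Z_{-1})-\Xi(Z_0)]\big|\le C\,\mathbb E^x\Big[\Xi(Z_0)\Big(\frac\gamma M+\gamma^2|Z_{-1}-Z_0|\Big)\Big].
$$

On $\mathcal G$, the expression in the large parentheses is at most $K^{-3/2+o(1)}$. By (15), this event contributes $O(K^{-1-c})$. The contribution of $\mathcal G^c$ is $o(1/K)$ by (15) and the Cauchy–Schwarz inequality. Together with (14) and $\partial A_0^M=u_M(k)$, this proves (13). ∎

### B. Protection of rare outputs

Lemmas 3 and 4 protect correct verdicts issued at typical times. Definition 1 also covers atypical times and wrong verdicts. We protect these by making such outputs occur mostly for reasons unrelated to any single sample. Set

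$$
\mu=\min\{p_-,1-p_+\},\qquad b=\ln\frac{2}{\alpha\varepsilon\mu^{g}},\qquad \theta=\frac bD .
$$

Let $T$ be the passage time for the correction (11). Let $W\ge1$ be an independent integer with $\mathbb P(W=j)$ proportional to $j^{-3}$. Define the stopping time

$$
\tau_+:=\begin{cases}T,&T>n_0,\\ n_0+W,&T\le n_0.\end{cases}
$$

Define $\tau_-$ by the mirror construction, using independent auxiliary randomness. Finally, put

$$
\pi_\pm(t):=\frac{\mathbb P_{p_\mp}(\tau_\pm=t)}{\varepsilon\mu^g}.
$$

Since $\Psi\ge0$, we have $\Lambda_T\ge b$. A change of measure gives

$$
\mathbb P_{p_-}(\tau_+=t)\le e^{-b}\,\mathbb P(\tau_+=t),\qquad\text{so}\qquad \pi_+(t)\le\frac\alpha2\,\mathbb P(\tau_+=t). \tag{16}
$$

The numbers $\pi_\pm(t)$ therefore sum to at most $\alpha$, and the following algorithm is well defined.

> **Algorithm 1.** Statistical model checking with a corrected likelihood ratio.
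>
> **Require:** $p,\delta,\alpha,\varepsilon,a,\eta$.
>
> 1. Select the output $(t,\omega)$ with probability $\pi_\omega(t)$, or no output with the remaining probability.
> 2. If $(t,\omega)$ was selected, draw $t$ samples, ignore them, and return $\omega$.
> 3. Otherwise, for $n=1,2,\dots$:
>    - draw $X_n$ and update both corrected walks;
>    - if $\tau_+=n$, return $+$;
>    - else if $\tau_-=n$, return $-$.

The algorithm terminates almost surely for every $q$, because $|\Lambda_n|$ is unbounded and the corrections are bounded.

**Theorem 1.** *For all sufficiently small $\varepsilon$ and all $B\ge\varepsilon^{-5}$, Algorithm 1 has significance level $\alpha$ and is $\varepsilon$-private of order $g$.*

*Proof.* We treat the outputs $(t,+)$. The argument does not use the tie-breaking rule, so its mirror covers the outputs $(t,-)$. We may assume $t>n_0$, since otherwise the output has probability zero. Let $|x|\le g$.

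**Case 1: $q\le p_-$.** Consider a string of samples on which $T=u$ is possible. Its unassigned entries have log-likelihood ratio at least $b-gs_+>0$. Their log-likelihood is concave in $q$ and larger at $p_+$ than at $p_-$, so it is increasing on $(0,p_-]$. Summing over such strings gives

$$
\mathbb P_q^x(\tau_+=t)\le\mathbb P_{p_-}^x(\tau_+=t)\le\mu^{-g}\,\mathbb P_{p_-}(\tau_+=t)=\varepsilon\pi_+(t). \tag{17}
$$

The output probability thus lies in $[\pi_+(t),(1+\varepsilon)\pi_+(t)]$ for every $x$, which proves (3). Summing over $t$ and using (16) bounds the error probability by $\alpha$.

**Case 2: $q\ge p_+$.** Call a term *negligible* if it is $O(t^{-3}e^{-c\ell^4})$. Put $r_t=\mathbb P(W=t-n_0)$, so that $ct^{-3}\le r_t\le C\theta^3t^{-3}$. Then

$$
\mathbb P_q^x(\tau_+=t)=\mathbb P_q^x(T=t)+r_t\,\mathbb P_q^x(T\le n_0). \tag{18}
$$

We first bound (18) from below. The event $T\le n_0$ is implied by $Y_{n_0}\ge\theta+K$, whose probability increases with $q$. At $q=p_+$, it suffices that a binomial count exceed its mode by $O(\ell\sqrt\theta)$. The mode has probability at least $1/(n_0+1)$. By (6), each step away from it in this range costs a factor $1-O(\ell/\sqrt\theta)$. Hence (18) is at least $t^{-3}e^{-C\ell^2}$, and every negligible term is an $o(\varepsilon)$ fraction of it.

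The mirror of (17) gives $\mathbb P_q^x(\tau_-<\infty)\le\alpha$. Therefore

$$
\mathbb P_q^x(\tau_+=t,\ \tau_-<\infty)\le\min\{\alpha,\mathbb P_q^x(T=t)\}+\alpha r_t .
$$

This is negligible: in the minimum, use $\alpha\le e^{-c\theta}$ for $t\le2\theta$ and Lemma 2 for $t>2\theta$. So, given that Step 3 of the algorithm is reached, it outputs $(t,+)$ with probability $1+o(\varepsilon)$ times (18).

If $q>p_++d$, Lemma 2 shows that (18) equals $r_t$ up to a negligible term. It thus changes by a factor $1+o(\varepsilon)$ between adjacent assignments.

If $q\le p_++d$, then by Lemma 2, up to a negligible term, (18) is a combination of the probabilities $\mathbb P_q^x(T=u)$ with $|u-\theta|\le w$. The coefficients are nonnegative and do not depend on $x$. By (4), (12), and stationarity,

$$
\frac{\mathbb P_q^x(T=u)}{\mathbb P_q^{x'}(T=u)}\le1+\frac{\varepsilon}{1+\eta}+o(\varepsilon).
$$

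In both situations the ratio for Step 3 is at most $e^\varepsilon$ once $\varepsilon$ is small. Adding the constant $\pi_+(t)$ to both output probabilities preserves (3). ∎

**Theorem 2.** *Algorithm 1 satisfies*

$$
\sup_{q\ge p_+}\mathbb E_q\tau\le\frac BD+\begin{cases}\big((1+\eta)^{3/2}+o(1)\big)\,m_*(\varepsilon),&a<1/2,\\ O(g),&a>1/2.\end{cases}
$$

*Proof.* We have $\tau_+\le\max\{T,n_0\}+W$ and $\mathbb EW=O(1)$. For $q>p_++d$, Lemma 2 gives $\mathbb E_q\max\{T,n_0\}\le\theta+o(1)$.

Let $p_+\le q\le p_++d$. Let $T^\circ\le T$ be the passage time with the same $\theta$ and $U$ but with $\Psi=0$. It is nonincreasing in every sample, so

$$
\mathbb E_q\max\{T^\circ,n_0\}\le\mathbb ET^\circ+n_0\,\mathbb P(T^\circ\le n_0)\le\theta+2\Delta+o(1).
$$

Here we used Wald's identity and the Hoeffding bound $\mathbb P(T^\circ\le n_0)\le\theta e^{-c\ell^2}$.

Next, $Y_{T^\circ}\ge\theta$ and $Y_T\le\theta+2\Delta+\Psi_{T-1}$. The drift of $Y_n$ is at least $1$, so Wald's identity and (5) give

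$$
\mathbb E_q(T-T^\circ)\le2\Delta+\mathbb E_q\Psi_{T-1}\le(1+o(1))\,\mathbb E[\Psi_{-1}J_0]+O(1).
$$

Thus $\mathbb E_q\tau_+\le\theta+(1+o(1))\mathbb E[\Psi_{-1}J_0]+O(1)$ for all $q\ge p_+$.

By (16) and its mirror, Step 2 of the algorithm contributes $O(\alpha B)=o(1)$. The claim now follows from Lemma 4, because $\theta=B/D+O(g+\ln(1/\varepsilon))$ and $m=((1+\eta)^{3/2}+o(1))m_*(\varepsilon)$. ∎

## VI. Optimality of the Algorithm

We now consider an arbitrary checker with significance level $\alpha$ and $\mathbb E\tau<\infty$. It need not be a threshold rule, and it may stop before Wald's test does.

### A. Comparison with a passage time

In this section let $K=\lceil\Delta/\varepsilon\rceil$. For $0\le y=O(K)$, let $T_y$ be the passage time with $\Psi=0$ and $\theta=(B-y)/D$, using the same $U$ for all $y$. Let $\mathcal F_n$ be generated by $U$, the checker's randomness, and the samples up to time $n$.

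**Lemma 5.** *Let $T=T_y$. Then $\mathbb E(T-\tau)^+\le Ce^{-y}$, and consequently*

$$
\mathbb E\tau\ge(B-y)/D+\mathbb E(\tau-T)^+-C. \tag{19}
$$

*For every integrable stopping time $\sigma$ and every sequence $F_n=F(X_{n-K+1},\dots,X_n)\ge0$,*

$$
\mathbb E\sum_{T\le n<\sigma}F_n\le\big(\mathbb E(\sigma-T)^++CK\big)\,\mathbb EF_0. \tag{20}
$$

*Proof.* A change of measure gives $\mathbb P(o=+,\,Y_\tau\le z)\le e^{Dz-B}$. On $\{\tau<T\}$, Wald's identity bounds $\mathbb E[T-\tau\mid\mathcal F_\tau]$ by $\theta+2\Delta-Y_\tau$. Hence

$$
\mathbb E[(T-\tau)^+;\,o=+]\le\int_{-\infty}^{\theta+2\Delta}e^{Dz-B}\,dz\le Ce^{-y}.
$$

By Lemma 2, $\mathbb ET^2=O(B^2)$. The event $o=-$ therefore contributes at most $\sqrt{\alpha\,\mathbb ET^2}=O(Be^{-B/2})=O(e^{-y})$. Since $\mathbb ET\ge\theta$, inequality (19) follows.

For (20), let $T'$ be the passage time at a level lower by $\Delta K$. Then $T'\le T-K$ and $\mathbb E(T-T')\le CK$. The event $\{T\le n<\sigma\}$ is contained in $\{T'\le n-K<\sigma\}$. The latter belongs to $\mathcal F_{n-K}$ and is thus independent of $F_n$. Its probabilities sum over $n$ to $\mathbb E(\sigma-T')^+\le\mathbb E(\sigma-T)^++CK$. ∎

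We also use the following consequence of optional stopping. If bounded adapted sequences satisfy $\mathbb E[G_{n+1}\mid\mathcal F_n]=G_n-H_n$, then

$$
\mathbb EG_T-\mathbb EG_\tau=\mathbb E\sum_{T\le n<\tau}H_n-\mathbb E\sum_{\tau\le n<T}H_n. \tag{21}
$$

### B. Lower bounds on the sample size

**Theorem 3.** *Suppose a checker has significance level $\alpha$ and satisfies (3) at the single value $q=p_+$.*

1. *If it does so with order $1$, then $\mathbb E\tau\ge B/D+(1-o(1))\,m_*(\varepsilon)$.*
2. *If it does so with order $g=\lfloor\varepsilon^{-a}\rfloor$ and $a>0$, then $\mathbb E\tau\ge B/D+cg$.*

*Proof.* **Part 1.** Take $T=T_y$ with $y=\ln K$, and put $R=\mathbb E(\tau-T)^+$. The sequence

$$
G_n=\sum_jh_K(j)\sum_{k=0}^j\xi_{n-k}
$$

satisfies the hypothesis of (21) with $H_n=H_n^K$. We have $\sum_jh_K(j)=(K-1)/2$ and $\sum_j(j+1)h_K(j)=(K^2-1)/6$. Therefore (8) and (9) give

$$
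\mathbb EG_T=(1+o(1))\frac{v\Delta K}{2},\qquad \mathbb EG_\tau\le(1+o(1))\frac{v\Delta K}{6}.
$$

Since $|H_n|\le K$, the last term of (21) is $O(1)$ by Lemma 5. For any $z>0$, use $H_n\le z+(H_n-z)^+$ and (20) to obtain

$$
(1-o(1))\frac{v\Delta K}{3}\le zR+(R+CK)\,\mathbb E(H_0-z)^+. \tag{22}
$$

Choose $z=(1+\eta)\sqrt{vK\ln K/3}$ and $\kappa=3z/(vK)$. By (2),

$$
\mathbb E(H_0-z)^+\le\kappa^{-1}e^{-\kappa z}\,\mathbb Ee^{\kappa H_0}\le(1+o(1))\,\kappa^{-1}K^{-(1+\eta)^2/2}=o(1).
$$

So (22) gives

$$
R\ge(1-o(1))\frac{v\Delta K}{3z}=\frac{1-o(1)}{1+\eta}\,m_*(\varepsilon).
$$

Insert this in (19). Since $y=o(m_*(\varepsilon))$ and $\eta$ is arbitrary, Part 1 follows.

**Part 2.** Fix a constant $\rho$ with $0<\rho<\min\{p_+,\,1/\Delta,\,vD\Delta/2\}$. Take $T=T_y$ with $y=2g\rho^2/v$. Define

$$
F_n^j=\prod_{k=0}^{j-1}\Big(1-\frac{\rho\,\xi_{n-k}}v\Big),\qquad G_n=\sum_{j=1}^gF_n^j .
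$$

Here $F_n^j$ is the likelihood ratio of $p_+-\rho$ against $p_+$ on the last $j$ samples, so $G_n$ is a windowed Shiryaev–Roberts statistic. The hypothesis of (21) holds with $H_n=F_n^g-1\ge-1$. Therefore

$$
\mathbb EG_\tau-\mathbb EG_T\le\mathbb E(\tau-T)^++\mathbb E\sum_{\tau\le n<T}F_n^g. \tag{23}
$$

We estimate $\mathbb EG_\tau$, $\mathbb EG_T$, and the last sum in turn.

Applying (3) at most $g$ times gives $\mathbb P^x(\tau=t)\ge e^{-\varepsilon g}\mathbb P(\tau=t)$ whenever $|x|\le g$. The quantity $\mathbb E[F_t^j;\tau=t]$ is an average of such conditional probabilities. Hence $\mathbb EG_\tau\ge ge^{-\varepsilon g}=(1-o(1))g$.

Next, let $J_0^j=(\min_{1\le i\le j}(Y_0-Y_{-i}))^+$, which decreases to $J_0$ as $j\to\infty$. By dominated convergence and Lemma 1,

$$
\mathbb E[F_0^jJ_0]\le\mathbb E[F_0^jJ_0^j]=\mathbb E_{p_+-\rho}J_0^j\longrightarrow1-\Delta\rho\qquad(j\to\infty).
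$$

Since $\|G_0\|_\infty\le e^{Cg}=e^{o(K)}$ and $\mathbb EG_0=g\to\infty$, formula (5) gives $\mathbb EG_T\le(1-\Delta\rho+o(1))g$.

Finally, write $F_n=F_n^g$. Then $\mathbb E[(F_0)^2]=(1+\rho^2/v)^g\le e^{y/2}$. Let $T'=T_{y'}$ with $y'=y+\ln\|F_0\|_\infty=O(g)$, so that $\mathbb E(T-T')=O(g)$. Split the last sum in (23) at $T'$, and use $F_n\le e^y+e^{-y}(F_n)^2$ from that time on. By Lemma 5,

$$
\begin{aligned}
\mathbb E\sum_{\tau\le n<T}F_n&\le\|F_0\|_\infty\,\mathbb E(T'-\tau)^++e^y\,\mathbb E(T-\tau)^++e^{-y}\,\mathbb E\sum_{T'\le n<T}(F_n)^2\\
&\le C+CKe^{-y/2}=O(1).
\end{aligned}
$$

Thus (23) gives $\mathbb E(\tau-T)^+\ge(\Delta\rho-o(1))g$. By (19),

$$
\mathbb E\tau\ge\frac BD+\Big(\Delta\rho-\frac{2\rho^2}{vD}-o(1)\Big)g,
$$

and the coefficient of $g$ is positive by the choice of $\rho$. ∎

Combining the upper and lower bounds gives the main result.

**Theorem 4.** *Let $N(\alpha,\varepsilon,g)$ be the infimum of $\sup_{q\ge p_+}\mathbb E_q\tau$ over all checkers that have significance level $\alpha$ and are $\varepsilon$-private of order $g=\lfloor\varepsilon^{-a}\rfloor$. As $\varepsilon\to0$, uniformly over $\ln(1/\alpha)\ge\varepsilon^{-5}$,*

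$$
N(\alpha,\varepsilon,g)-\frac{\ln(1/\alpha)}{D}=\begin{cases}(1+o(1))\sqrt{\dfrac{v\Delta^3}{3\,\varepsilon\ln(1/\varepsilon)}},&0\le a<1/2,\\[10pt] \Theta(\varepsilon^{-a}),&1/2<a<1.\end{cases}
$$

*One checker attains this bound and its mirror for $q\le p_-$ simultaneously.*

*Proof.* The lower bounds are Theorem 3. The upper bounds follow from Theorems 1 and 2 by letting $\eta$ decrease to zero sufficiently slowly when $a<1/2$, and by fixing any $\eta$ when $a>1/2$. The mirror of Theorem 2 holds for the same algorithm. ∎

**Example 2.** The powertrain study of [7] includes the setting $p=0.73$, $\delta=0.03$. There $D\approx0.00895$, $\Delta\approx34.1$, and $v=0.1824$. The random thresholds of [7] cost about $34/\varepsilon$ extra samples and do not satisfy Definition 1. An independent delay that satisfies it costs at least about $17/\varepsilon$. The optimal overhead is about $49/\sqrt{\varepsilon\ln(1/\varepsilon)}$. These are leading terms only, and the significance levels used in that study lie outside the range of Theorem 4.

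## VII. Conclusion

We determined the sample cost of protecting a published run of a statistical model checker against an intruder with partial knowledge. Termination creates a total bias of $v\Delta$ in the preceding samples, and privacy requires spreading it over about $\Delta/\varepsilon$ of them. A nonlinear correction of the likelihood ratio does so with asymptotically $\sqrt{v\Delta^3/(3\varepsilon\ln(1/\varepsilon))}$ extra samples, and no checker uses fewer. The guarantee concerns one release and relies on i.i.d. sampling and Assumption 1. By Proposition 1, no checker with such a small overhead can dispense with that assumption. The optimal overhead at moderate significance levels remains open.

## References

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

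[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[4] W. Zhang, Y. Mei, and R. Cummings, "Private sequential hypothesis testing for statisticians: Privacy, error rates, and sample size," arXiv:2204.04597, 2022.

[5] T. Michel, D. Basu, and E. Kaufmann, "DP-SPRT: Differentially private sequential probability ratio tests," arXiv:2508.06377, 2025.

[6] B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, and A. Ramdas, "Optimal rates for differentially private hypothesis testing with e-values," arXiv:2605.28952, 2026.

[7] Y. Wang, H. Sibai, M. Yen, S. Mitra, and G. E. Dullerud, "Differentially private algorithms for statistical verification of cyber-physical systems," arXiv:2004.00275, 2020.

[8] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *Proc. ASIACRYPT*, 2011.

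[9] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

[10] D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin, "Differential privacy with partial knowledge," arXiv preprint, 2019.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[12] D.-Y. Kim and M. Woodroofe, "Nonlinear renewal theory with stationary perturbations," *Sequential Analysis*, vol. 22, 2003.
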